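# The Order of Play in the Alternating-Time μ-Calculus With Disjunctive Explicit Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive explicit strategy confines some agents to a list of named moves. In the alternating-time μ-calculus with such strategies (AMCDES), the choice from the list has a prescribed place in the order of play. We ask what happens when it may be made at any point. An order of play is described by a word over ∃, ∀ (unrestricted moves) and ∨, ∧ (choices from a list), and up to duality its last quantifier, if any, is ∀. Extend the alternating-time μ-calculus with explicit strategies by finitely many such words and their duals, and count the agents as part of the input. We show that satisfiability is undecidable if one of the words has ∀∨∀ as a scattered subword. Otherwise it is NExpTime-complete if one has ∀∨, and ExpTime-complete if none does. Admitting all decidable orders of play together gives a logic complete for $\mathrm{NExpTime}^{\mathrm{NP}}$. With no restriction on the order but a fixed set of agents, satisfiability is ExpTime-complete for at most two agents, NExpTime-complete for three, and undecidable from four on. Our main tool is a criterion for one-step satisfiability based on simultaneous unification along the strategies of the opponent.

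## 1 Introduction

The *alternating-time μ-calculus (AMC)* [1] describes what coalitions can enforce in concurrent games. Following work on explicit strategies [17], Humml, Schröder and Pattinson [11] extend it with modalities $[C,O]$, read 'coalition $C$ has a move that works against all opponents, provided that some of them play one of the named joint moves in $O$'. They prove that the resulting logic, the *AMCDES*, is still ExpTime-complete, as long as $O$ is a singleton whenever $C$ and the committed agents make up the grand coalition.

These modalities fix who knows what: $C$ moves first, and the choice from $O$ is made jointly with all remaining moves. Other orders are just as natural. Consider 'whatever request the client sends, the server can pick one of the modes *serve* and *defer* so that the system stays safe whatever the network then does'. Here the choice from a list lies between two adversarial moves. We ask which orders of play can be admitted, and at what cost.

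We describe an order of play by its *pattern*, a word over ∃, ∀, ∨, ∧. The example has pattern ∀∨∀, and $[C,O]$ has pattern ∃∧∀. Call a pattern *exposed* unless its last quantifier is ∃. Each dual pair of modalities has an exposed member. For a finite set of exposed patterns, with the agents part of the input, we obtain the following classification (Theorem 7.1).

| Scattered subwords of the patterns | Satisfiability |
|---|---|
| no ∀∨ | ExpTime-complete |
| ∀∨, but no ∀∨∀ | NExpTime-complete |
| ∀∨∀ | undecidable |

The theorem of [11] is an instance of the first row. The server example falls into the last. However, if a monitor on the server's side makes a final unrestricted move, then the pattern becomes ∀∨∀∃, whose dual ∃∧∃∀ is in the first row.

It follows that there is a largest decidable logic of this kind. We show that it is complete for the second level $\Sigma_2^{\mathrm{EXP}}=\mathrm{NExpTime}^{\mathrm{NP}}$ of the weak exponential hierarchy (Theorem 7.2). If we fix the agents and allow all orders, the three rows of the table reappear at two, three and four agents (Theorem 7.3).

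**Related Work.** From [11] we take the reduction to one-step reasoning, the reading of modalities as Skolemized clauses, and the idea of imitating unification by finitely many coloured moves. The algebras we need for this are essentially the finite quasi-Herbrand models of Bova and Mogavero [2].

One-goal strategy logic [14] is decidable and has arbitrary quantifier prefixes, but no named moves. First-order coalition logic [3] has both and is undecidable. It lets agents share variables and lets one quantifier govern several modalities, neither of which is possible here. Goranko and Ju [6] compare orders of choice for conditional modalities, where moves are restricted by goals instead of names.

A final existential quantifier is known to help in first-order logic, as in Maslov's class and the fragment of Fiuk and Kieroński [5], who also treat three variables separately. Our lower bounds for three and four agents follow the familiar hardness of two- and three-dimensional cylindric logic [13, 12]. The new step is that strategy disjunction can simulate cylindrification.

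**Organization.** Section 2 defines the logics, and Section 3 reduces them to one-step satisfiability. Section 4 supplies finite algebras. We prove the upper bounds in Section 5 and the lower bounds in Section 6, and combine them in Section 7.

## 2 AMC With Scheduled Choices

Let $\Sigma$ be a finite non-empty set of agents. Each agent $j$ has an infinite supply $M_j$ of *names* (explicit moves), and $M_D=\prod_{j\in D}M_j$.

**Definition 2.1.** A *free block* is $\exists C$ or $\forall C$ for a non-empty coalition $C$. A *committed block* is $\bigvee O$ or $\bigwedge O$, where $O\subseteq M_D$ is finite, non-empty and listed explicitly, and $D$ is a non-empty coalition. A committed block is *plain* if $|O|=1$. A *schedule* $\pi$ is a sequence of blocks whose coalitions partition $\Sigma$. Its *dual* swaps ∃ with ∀ and ∨ with ∧. Formulae are given by
$$\phi::=p\mid\neg p\mid x\mid\top\mid\bot\mid\phi\wedge\phi\mid\phi\vee\phi\mid[\pi]\phi\mid\mu x.\phi\mid\nu x.\phi .$$

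We write $j{:}m$ for a plain block and $\bigvee(j{:}T)$ for a choice among names $T$ of one agent. The block $\forall\mathrm{rest}$ contains all agents not otherwise mentioned, and is omitted if there are none. We put $\Box=[\forall\Sigma]$.

The models are those of [11]. A *one-step game* over $W$ consists of finite non-empty move sets $X_j$, an outcome function $f:\prod_jX_j\to W$, and interpretations $M_j\to X_j$ of the names, which need not be injective or surjective. A model assigns to each state of a finite set $W$ a set of atoms and a one-step game over $W$.

A schedule is played from left to right by Eloise, who chooses in ∃- and ∨-blocks, and Abelard, who chooses in ∀- and ∧-blocks. In a free block one picks any joint move of the coalition, and in a committed block an element of $O$. A one-step game *satisfies* $[\pi]A$, for $A\subseteq W$, if Eloise can force an outcome in $A$. A state satisfies $[\pi]\phi$ if its game satisfies $[\pi]A$ for the extension $A$ of $\phi$. The other operators have their usual meaning.

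**Definition 2.2.** The *pattern* of a schedule is the word over $\{\exists,\forall,\vee,\wedge\}$ that lists its non-plain blocks. A schedule or pattern is *shielded* if its last free block or letter is ∃, and *exposed* otherwise. A pattern *contains* a word if it has it as a scattered subword.

A schedule *conforms* to $w$ if its pattern is obtained from $w$ by deleting zero or more letters ∨, ∧. For a set $\Pi$ of exposed patterns, $\mathrm{AMC}(\Pi)$ admits the schedules that conform to a member of $\Pi\cup\{\exists\forall,\forall,\varepsilon\}$, and their duals.

Unless stated otherwise, $\Sigma$ is part of the input.

**Example 2.3.** The logic $\mathrm{AMC}(\emptyset)$ is the AMC with non-disjunctive explicit strategies. The AMCDES is $\mathrm{AMC}(\{\exists{\wedge}\forall,\ {\wedge}\forall\})$, since $[C,O]$ is $[\exists C,\bigwedge O,\forall\mathrm{rest}]$. The server of the introduction keeps the system safe forever if
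$$\nu x.\ \mathsf{safe}\wedge[\forall\mathsf{client},\ \textstyle\bigvee(\mathsf{server}{:}\{\mathsf{serve},\mathsf{defer}\}),\ \forall\mathsf{network}]\,x .$$

**Remark 2.4.** Free blocks are non-empty, and this matters. The dual of $[C,O]$ has the shielded pattern ∀∨∃. If no agent is left for its last block, it becomes the exposed pattern ∀∨. So the grand coalition modalities excluded in [11] are the simplest case of the middle row.

## 3 Preliminaries: Coalgebraic Logic

Models are coalgebras and schedules define monotone predicate liftings, so our logics are coalgebraic μ-calculi [4].

An instance of *one-step satisfiability* consists of a finite set $W$ and a finite set $\Xi$ of *modal atoms* $[\pi]A$ with $A\subseteq W$. It asks whether some one-step game satisfies all of $\Xi$. Let $n$ be the total size of the schedules in $\Xi$. Identifying states that lie in the same sets $A$, we may assume $|W|\le 2^n$. Throughout, *exponential* means $2^{\mathrm{poly}(n)}$. A *$\Sigma_2$-machine* is an alternating machine with an existential phase followed by a universal phase.

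We use three facts about monotone coalgebraic μ-calculi. They depend on the type of models only through one-step satisfiability, so they hold uniformly in $\Sigma$.

1. If one-step satisfiability is decidable in deterministic exponential time, then satisfiability is in ExpTime [10].
2. Every satisfiable formula has a model whose number of states is exponential in the size of the formula [10].
3. Truth is characterized by a parity game on pairs of a state and a formula from the closure [4, 10]. At $(q,[\pi]\psi)$, Eloise picks a set $Y$ such that the game at $q$ satisfies $[\pi]Y$. Abelard then moves to some $(q',\psi)$ with $q'\in Y$.

**Lemma 3.1.** *Fix a class of schedules closed under duals. If its one-step satisfiability problem is decidable in exponential time by a deterministic, nondeterministic or $\Sigma_2$-machine, then satisfiability is in ExpTime, NExpTime or $\Sigma_2^{\mathrm{EXP}}$, respectively.*

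*Proof.* The first case is fact 1. In the other cases, guess an exponential set of states, their atoms, an initial state, and a positional strategy for Eloise in the game of fact 3. The strategy includes a set $Y_{q,[\pi]\psi}$ for each reachable modal position. Check on the resulting graph that Eloise wins all plays. Then check, for each $q$, that the modal atoms $[\pi]Y_{q,[\pi]\psi}$ are jointly satisfiable. There are exponentially many such instances, each with $n$ polynomial in the size of the formula.

If all checks succeed, the one-step games found make the strategy legal, so they form a model. The converse follows from fact 2 and positional determinacy. ∎

## 4 Finite Algebras for Unification

A unifiable system of equations has a solution in every algebra. We need finite algebras in which the converse holds for small systems. The next lemma is essentially due to Bova and Mogavero [2]. We include a proof of the form we use.

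**Lemma 4.1.** *For every finite many-sorted signature and every $K$, there is a finite algebra in which every solvable system of equations of size at most $K$ is unifiable.*

*Proof.* Up to renaming there are finitely many such systems, and a solution in a product projects to every factor. So it suffices to take one non-unifiable system and find a finite algebra in which it has no solution. All sorts will have the same carrier.

Let $U$ be the set of subterms of the system and $L=|U|$. Let $\sim_0$ be the equivalence on $U$ generated by the equations. Let $\sim_{r+1}$ be generated by $\sim_r$ and all pairs $(t_i,t_i')$ with $g(\bar t)\sim_r g(\bar t')$. The chain is stable at ${\sim}={\sim_L}$. As the system is not unifiable, one of the following occurs [16].

- *Clash:* two terms with different head symbols are $\sim$-related.
- *Cycle:* there are terms $t_p=g_p(\dots)$, for $p\in\mathbb Z/k$, such that some argument of $t_p$, say the $i_p$-th, is $\sim$-related to $t_{p+1}$.

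In both cases there is a finite algebra $B$ in which no valuation identifies all $\sim$-related terms. For a clash, let each symbol denote the constant function with that symbol as its value. For a cycle, take $B=(\mathbb Z/2)^k$. Let coordinate $p$ of $g_p(\bar b)$ be coordinate $p+1$ of $b_{i_p}$, plus $1$ if $p=0$, and let all unspecified coordinates be $0$. Going round the cycle would give $0=1$.

Now take as carrier the $B$-labelled ordered trees of height at most $L$ whose branching is bounded by the largest arity. The tree $g(a_1,\dots,a_m)$ has the $a_i$, cut to height $L-1$, as its subtrees. Its root label is $g^B$ applied to their root labels. Given a solution, induction on $r$ shows that the values of $\sim_r$-related terms agree down to depth $L-r$. Hence $\sim$-related terms have equal root labels. Taking root labels is a homomorphism to $B$, so this contradicts the choice of $B$. ∎

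## 5 One-Step Satisfiability

Call $\Xi$ *tame* if none of its exposed schedules contains ∀∨∀. Until the last part of this section, $\Xi$ is tame.

Let $N_j$ be the set of names of $j$ in $\Xi$, with one added if there is none, and put $N_D=\prod_{j\in D}N_j$. We treat plain blocks as ∧-blocks. The *head* of a schedule ends with its last free block, and is the whole schedule if there is no free block. The remaining blocks form the *tail*. The *record* at a point of a play is the sequence of choices made so far in committed blocks.

We introduce a *Skolem symbol* of sort $j$ for each modal atom, each agent $j$ in one of its ∃-blocks, and each record at that block. Its arguments are the moves of the agents in the preceding ∀-blocks. The symbol is called exposed or shielded according to its atom. Our signature consists of these symbols and the names in the $N_j$. Eloise *plays by the symbols* if she uses them in all her ∃-blocks.

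**Exposed atoms.** A *selection* $\sigma$ prescribes a choice for every ∨-block in the head of an exposed atom and every record at that block. By tameness, no ∀-block precedes such a block. So every strategy of Eloise follows a selection.

Take an exposed atom $[\pi]A$ and a record of its whole head that follows $\sigma$. Enter the variable $x_j$ for each ∀-agent $j$, the Skolem term for each ∃-agent, and the recorded names. Expand the tail into conjunctions and disjunctions. The result is a positive Boolean combination of literals $A(\bar t)$, read as $f(\bar t)\in A$. Let $\Phi_\sigma$ be the set of these *constraints*. By Skolemization:

> (∗) A one-step game satisfies all exposed atoms iff, for some selection $\sigma$ and some interpretation of the exposed symbols, it satisfies $\Phi_\sigma$ under all valuations.

The literals of one constraint differ only in names. This lets us solve the constraints separately for each combination of unnamed moves.

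**Definition 5.1.** Let $S\subseteq\Sigma$. An *$S$-term* is an exposed symbol applied to $x_i$ in argument positions of sort $i\in S$, and to names in the other positions. A *shape* with *support* $S$ is a family $\lambda=(\lambda_j)_{j\in S}$ in which $\lambda_j$ is $x_j$ or an $S$-term of sort $j$. For an $S$-tuple $s$ of terms or moves, $E(\lambda,s)$ is the system of equations $s_j=\lambda_j(s)$ for $j\in S$. The shape is *consistent* if $E(\lambda,(x_j)_{j\in S})$ is unifiable.

Substitute names for the variables $x_i$, $i\notin S$, in a constraint. The result is a *$\lambda$-instance* if each of its literals has names at all positions outside $S$, and has $x_j$ or $\lambda_j$ at each position $j\in S$.

A *local outcome* is a map $h:N_{\Sigma\setminus S}\to W$. It satisfies $A(\bar t)$ if $h(\bar t|_{\Sigma\setminus S})\in A$. It is a *solution* of $\lambda$ if it satisfies all $\lambda$-instances of constraints in $\Phi_\sigma$.

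Instantiating the constraints gives:

> (∗∗) If $f$ satisfies $\Phi_\sigma$ and the moves $s$ satisfy $E(\lambda,s)$, then $o\mapsto f(s,o)$ is a solution of $\lambda$.

**Shielded atoms.** Let the head of a shielded atom $[\pi]A$ be played over terms, with Eloise playing by the symbols. Her only remaining choices are in ∨-blocks. A *symbolic strategy* for Abelard reacts to these choices. At a block $\bigwedge O$ it picks an element of $O$. At a ∀-block it picks, for each agent, either a name or a new variable. Variables introduced at different nodes of the strategy tree are distinct.

Each play $p$ of such a strategy determines three things:

- the set $S_p$ of agents in the head whose entry is not a name;
- the tuple $s_p$ of their entries;
- a *goal* $\rho_p$, obtained by expanding the tail into a positive Boolean combination of literals $A(o)$ with $o\in N_{\Sigma\setminus S_p}$.

**Definition 5.2.** An *attack* on a shielded atom is a symbolic strategy together with a shape $\lambda_p$ of support $S_p$ for each of its plays, such that $\bigcup_pE(\lambda_p,s_p)$ is unifiable. The attack *succeeds* if no $\lambda_p$ has a solution that satisfies $\rho_p$.

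The equations of all plays must be unified together, because Abelard's early moves have to serve for all later choices of Eloise.

**Theorem 5.3 (One-step criterion).** *A tame set $\Xi$ is satisfiable iff there is a selection for which (a) every consistent shape has a solution, and (b) no attack succeeds.*

*Proof.* *Only if.* Take a game satisfying $\Xi$. Choose $\sigma$ and interpret the exposed symbols as in (∗). A consistent shape $\lambda$ has moves $s$ satisfying $E(\lambda,s)$, so (∗∗) gives (a).

Fix a winning strategy of Eloise for each shielded atom. The record and the arguments of a shielded symbol determine all earlier choices of Abelard, so we can interpret the symbol by the move that her strategy makes. Given an attack, evaluate its unifier to obtain values for the variables that satisfy all $E(\lambda_p,s_p)$. Let Abelard follow the attack with these values, against her winning strategy. The resulting play follows some play $p$ of the attack, and the moves of $S_p$ are the value $s$ of $s_p$. Since Eloise wins, $o\mapsto f(s,o)$ satisfies $\rho_p$. By (∗∗) it is a solution of $\lambda_p$. This proves (b).

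*If.* Take the move sets from an algebra as in Lemma 4.1. We choose $K$ large enough for all systems used below, whose sizes are bounded in terms of $\Xi$ alone. Names outside the $N_j$ are interpreted arbitrarily. Call a move of $j$ *anonymous* if it is not the value of a name in $N_j$. Since solvable systems are unifiable, the following hold.

- Different names have different values, and all values of Skolem symbols are anonymous.
- Different Skolem symbols have disjoint ranges.
- If $g(\bar a)=g(\bar a')$ and both $a_i$ and $a_i'$ are named, then $a_i=a_i'$.

Every joint move is uniquely of the form $(s,o)$, where $s$ consists of anonymous moves for some $S$ and $o\in N_{\Sigma\setminus S}$. For $j\in S$, at most one $S$-term evaluates to $s_j$ at $s$. Let $\lambda(s)_j$ be that term if it exists, and $x_j$ otherwise. Then $s$ satisfies $E(\lambda(s),s)$. Hence $\lambda(s)$ is consistent, and it has a solution by (a). We will choose a solution $h_s$ for each $s$ and put $f(s,o)=h_s(o)$.

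*Step 1: any such $f$ satisfies the exposed atoms.* Take a constraint and a valuation. Let $S$ consist of the ∃-agents and those ∀-agents whose value is anonymous, and let $s$ be their moves. Substitute the corresponding names for the other variables. The entry of each ∃-agent $j$ is now an $S$-term with value $s_j$, so it is $\lambda(s)_j$. We thus have a $\lambda(s)$-instance, and $h_s$ satisfies it. The claim follows from (∗).

*Step 2: Eloise can reach a satisfiable goal.* Play the head of a shielded atom in the algebra, with Eloise playing by the symbols. A play ends with a tuple $s$ of anonymous moves and a goal $\rho$. Declare Eloise the winner if $\lambda(s)$ has a solution satisfying $\rho$.

Suppose that Abelard has a winning strategy in this finite game. Replace each anonymous move in his strategy tree by a new variable, and label each play with the shape $\lambda(s)$ at which it ended. The replaced moves solve the resulting system of equations, so the system is unifiable. This is a successful attack, contradicting (b). Hence Eloise has a winning strategy.

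*Step 3: goals do not compete.* We show that all plays ending in the same tuple $s$ belong to the same shielded atom and have the same goal. Take two such plays, with schedules $\pi$ and $\pi'$. Pick agents $j$ and $j'$ in the last blocks of the respective heads. These are ∃-blocks, so $s_j=e(\bar a)$ and $s_{j'}=e'(\bar a')$ for shielded symbols $e,e'$. Here $\bar a$ and $\bar a'$ list *all* moves made in ∀-blocks in the respective plays.

Suppose that the atoms differ. As $s_j$ is anonymous, $j$ is in a free block of $\pi'$. This is not an ∃-block, because different symbols have disjoint ranges. So $s_j$ occurs in $\bar a'$. Symmetrically, $s_{j'}$ occurs in $\bar a$. We have then solved a system
$$y=e(\dots,y',\dots),\qquad y'=e'(\dots,y,\dots)$$
that is not unifiable, a contradiction.

So the atoms coincide, and we may take $j=j'$. Then $e=e'$, so the two plays have the same record. The same ∀-agents play names in both, namely those outside the support of $s$. Their names agree because $e(\bar a)=e(\bar a')$. Hence the goals are equal.

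By Step 3, whenever $s$ ends a play won by Eloise in Step 2, we can choose $h_s$ to satisfy the goal of that play. Choose the remaining solutions $h_s$ arbitrarily. For each shielded atom, Eloise then follows her strategy from Step 2 in the head, and wins the tail because $h_s$ satisfies the goal. ∎

**Lemma 5.4.** *One-step satisfiability of tame sets is decidable in exponential time*

1. *by a $\Sigma_2$-machine;*
2. *nondeterministically, if the length of the patterns is bounded by a constant $d$;*
3. *deterministically, if the length is bounded and no exposed schedule contains ∀∨;*
4. *deterministically, if $\Sigma$ is fixed.*

*Proof.* Records, symbols, shapes and goals have descriptions of polynomial size. Selections, the sets $\Phi_\sigma$, local outcomes and attacks have at most exponential size. Unifiability is decidable in polynomial time [16].

1. Guess a selection, and guess a table with one local outcome for each pair $(\lambda,\rho)$, where $\rho$ is $\top$ or a goal with the support of $\lambda$. Call the pair *good* if its entry is a solution of $\lambda$ satisfying $\rho$. Check that $(\lambda,\top)$ is good for all consistent $\lambda$. Check universally that every attack has a play $p$ for which $(\lambda_p,\rho_p)$ is good. Such a table exists iff (a) and (b) hold.

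2. There are now at most $n^d$ records at each block. So selections and attacks have polynomial size, and we can enumerate the attacks.

3. Enumerate the selections too. It remains to decide whether $\lambda$ has a solution satisfying $\rho$. Tails of exposed atoms contain no ∨-block, so constraints are conjunctions of literals. The $\lambda$-instances therefore just confine each value $h(o)$ to a set $W_o$. A solution exists iff all $W_o$ are non-empty. The goal is positive and mentions a single set $A$, so it suffices to test one solution that takes $h(o)\in W_o\cap A$ whenever possible.

4. Patterns have length at most $|\Sigma|$, and $N_{\Sigma\setminus S}$ has polynomial size. So we can enumerate selections, attacks and local outcomes. ∎

**Three agents.** We now drop tameness and take $\Sigma=\{1,2,3\}$. A *border outcome* on a non-empty set $X$ is a map $b$ into $W$, defined on those tuples in $\prod_j(X\uplus N_j)$ that contain a name.

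In the *border game* for $[\pi]A$, Abelard takes his free moves from $X\uplus N_j$, and Eloise takes hers from $X$. Committed blocks are played as usual. Eloise wins if the final tuple contains no name or is mapped by $b$ into $A$. Let $\Xi^\circ$ consist of the atoms in $\Xi$ that have no committed block.

**Lemma 5.5.** *For three agents and arbitrary schedules, one-step satisfiability is decidable in nondeterministic exponential time.*

*Proof.* We first claim that $\Xi$ is satisfiable iff $\Xi^\circ$ is satisfiable and Eloise wins all border games for some border outcome on a finite set.

Given a game satisfying $\Xi$, put $X=X_1\times X_2\times X_3$. Map $X\uplus N_j$ to $X_j$ by projection and by the interpretation of names, and pull $f$ back to a border outcome. The projections are surjective, so Eloise's strategies transfer.

Conversely, let $b$ be such a border outcome on $X$, and let $f^\circ$, with move sets $Y_j$, satisfy $\Xi^\circ$. Give agent $j$ the moves $(X\times Y_j)\uplus N_j$. Evaluate tuples that contain a name by $b$, using the $X$-components. Evaluate all other tuples by $f^\circ$, using the $Y_j$-components. Eloise follows her border strategy in the $X$-components. For atoms in $\Xi^\circ$ she also follows her strategy for $f^\circ$ in the $Y_j$-components, reading a name as an arbitrary element of $Y_j$. She wins whichever of $b$ and $f^\circ$ decides the outcome. For the other atoms it is always $b$ that decides. This proves the claim.

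Next we bound $|X|$. Fix the values of $b$ on tuples that consist of three names. Encode its other values along a surjection $\{0,1\}^n\to W$. This takes $n$ binary relations for each choice of a name for one agent, and $n$ unary relations for each choice of names for two agents.

Express that Eloise wins the border games by a first-order sentence, expanding all choices of names into conjunctions and disjunctions. A third nested quantifier has scope $\top$, since then no name has been played, and we delete it. The result is a two-variable sentence of exponential length, with polynomially many relation symbols and quantifiers.

Passing to Scott normal form adds one relation symbol per quantifier. A satisfiable sentence in this form, of length $l$ with $r$ relation symbols, has a model of size polynomial in $l$ and $2^r$ [7]. So $X$ can be taken of exponential size. We guess $X$ and $b$, solve the border games, and check $\Xi^\circ$ by Lemma 5.4(4). ∎

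## 6 Expressing Dependence

All formulae in this section are conjunctions of formulae $[\pi]\phi$ with propositional $\phi$. A model of such a formula amounts to a one-step game whose outcomes are truth assignments.

A *bit agent* $j$ has names $0,1$ and an atom $\ell_j$. Whenever we use a bit agent, we include the conjuncts $[j{:}1,\forall\mathrm{rest}]\ell_j$ and $[j{:}0,\forall\mathrm{rest}]\neg\ell_j$. For a non-empty coalition $C\not\ni j$, put
$$\mathrm{Dep}_j(C,p)=[\pi](p\leftrightarrow\ell_j)\wedge[\pi](\neg p\leftrightarrow\ell_j),\qquad\pi=\forall C,\ \textstyle\bigvee(j{:}\{0,1\}),\ \forall\mathrm{rest}.$$

**Lemma 6.1.** *$\mathrm{Dep}_j(C,p)$ holds iff, on the joint moves in which $j$ plays $0$ or $1$, the value of $p$ depends only on the move of $C$.*

*Proof.* Fix the move of $C$. If $p$ is constant, Eloise chooses its value in the first conjunct and the opposite value in the second. Conversely, suppose that she wins the first conjunct by choosing $\beta$. Then $p$ has value $\beta$ whenever $j$ plays $\beta$. So she must choose $1-\beta$ in the second conjunct, and $p$ also has value $\beta$ whenever $j$ plays $1-\beta$. ∎

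The next lemma transfers hardness from short patterns to long ones. Some care is needed, because extra ∃-blocks can shield a modality.

**Lemma 6.2 (Padding).** *Let $u,v,v'\in\{\exists,\forall\}^*$, and let $\chi$ be a conjunction as above. Assume one of the following.*

1. *$w=u\,\forall{\vee}$, and each conjunct has pattern ∀ or ∀∨.*
2. *$w=u\,\forall\,v\,{\vee}\,v'\,\forall$, and each conjunct has pattern ∀, ∀∃ or ∀∨∀.*

*Then an equisatisfiable formula of $\mathrm{AMC}(\{w\})$ is computable in polynomial time. It has at most $1+c|w|$ additional agents, where $c$ counts the conjuncts whose pattern is not ∀.*

*Proof.* Call a conjunct *padded* if it has a ∨-block, or if it has pattern ∀∃ and $vv'$ contains ∃. Each padded conjunct $k$ receives its own set $D_k$ of new agents, one for each letter of $u$, $v$ and $v'$ (only of $u$ in case 1). We add one spare agent. The new schedule of $k$ keeps the plain blocks and is otherwise laid out along $w$:

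- its first block $\forall C_k$ goes to the first displayed ∀;
- its ∨-block goes to the displayed ∨, or else that letter is deleted and its ∃-block goes to an ∃ in $vv'$;
- its second ∀-block, if any, goes to the last ∀;
- the agents in $D_k$ go to their letters, and all other new agents go to the last ∀.

In an unpadded conjunct, all new agents join the ∀-block.

A model of $\chi$ yields a model of the new formula in which outcomes ignore the new agents. Conversely, let $f$ satisfy the new formula. For each padded $k$, fix a winning strategy, and let Abelard play fixed moves for his agents in $D_k$. The joint move of $D_k$ is then a function $d_k$ of the move $x_{C_k}$. Fix a move of the spare agent and put
$$f'(x)=f\bigl(x,(d_k(x_{C_k}))_k\bigr).$$

In case 1, and in case 2 if $vv'$ has no ∃, each $d_k$ is constant. So $f'$ results from $f$ by fixing the new agents' moves in a way that is compatible with all the chosen strategies, and it satisfies $\chi$.

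In the remaining case, all unpadded conjuncts have pattern ∀, and they persist. In a padded conjunct $k$, Eloise's choice for the original ∨- or ∃-block depends only on $x_{C_k}$. Together with $d_k(x_{C_k})$, it wins against all moves in the last ∀-block. That block contains all other new agents, so the same choice wins for $f'$. ∎

**Lemma 6.3.** *If an exposed pattern $w$ contains ∀∨ but not ∀∨∀, then $\mathrm{AMC}(\{w\})$ is NExpTime-hard.*

*Proof.* The following problem is NExpTime-complete [9, Proposition 3.2]. Given a propositional $\theta$ and sets $D_i\subseteq\{1,\dots,n\}$, are there Boolean functions $F_i$ such that $\theta(x,F_1(x|_{D_1}),\dots,F_k(x|_{D_k}))$ holds for all $x\in\{0,1\}^n$? Assume $n\ge2$, take bit agents $1,\dots,n$, and consider
$$\Box\,\theta(\ell_1,\dots,\ell_n,p_1,\dots,p_k)\ \wedge\ \bigwedge_i\bigwedge_{j\notin D_i}\mathrm{Dep}_j(\Sigma\setminus\{j\},p_i).$$
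By Lemma 6.1, the values of $p_i$ on named joint moves define a suitable $F_i$. Conversely, functions $F_i$ define a model with two moves per agent.

Only the patterns ∀ and ∀∨ occur. Deleting letters ∨, ∧ from $w$ leaves a word $u\,\forall{\vee}$ with $u\in\{\exists,\forall\}^*$, so Lemma 6.2 applies. ∎

**Lemma 6.4.** *With three agents, $\mathrm{AMC}(\{\forall{\vee}\forall\})$ is NExpTime-hard.*

*Proof.* We reduce from tiling the $2^n\times2^n$ square by tiles $T$, subject to horizontal and vertical relations $H,V$, with a given tile at the origin [15]. Take a bit agent $0$ and agents $1,2$. For $i=1,2$, let atoms encode a position $z_i\in\mathbb Z/4^n$ of the square and a tile $\tau_i$. Assert $\mathrm{Dep}_0(\{i\},p)$ for each of these atoms $p$. Add
$$[0{:}1,\forall1,\exists2](z_2=z_1)\ \wedge\ [0{:}1,\forall2,\exists1](z_1=z_2+1)\ \wedge\ \Box\psi .$$
Here $\psi$ says that $z_1=z_2$ implies $\tau_1=\tau_2$, and that $\tau_1$ is the given tile if $z_1=0$. It also says that $H(\tau_1,\tau_2)$ or $V(\tau_1,\tau_2)$ holds if $z_2$ is the right or upper neighbour of $z_1$, respectively.

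In a model, every move of agent $1$ or $2$ carries a position and a tile. Both agents realize all positions, and $\psi$ makes the tiles a well-defined tiling. Conversely, a tiling gives a model in which these two agents play positions. ∎

**Lemma 6.5.** *$\mathrm{AMC}(\{\forall{\vee}\forall\})$ is undecidable for every fixed set of at least four agents. For every exposed $w$ containing ∀∨∀, there is a fixed set of agents for which $\mathrm{AMC}(\{w\})$ is undecidable.*

*Proof.* It is undecidable whether tiles $(T,H,V)$ admit a doubly periodic tiling of the plane [8]. Take a bit agent $0$ and agents $1,2,3$. Any further agents will be irrelevant. For distinct $i,j\in\{1,2,3\}$ and a fresh atom $r$, put
$$\mathrm{Wit}_{ij}(\phi)=\mathrm{Dep}_0(\{i,j\},r)\ \wedge\ [0{:}1,\ \forall(\Sigma\setminus\{0,j\}),\ \exists j]\,r\ \wedge\ \Box(r\to\phi).$$
By Lemma 6.1, this implies that for every $x_i$ there is an $x_j$ such that $\phi$ holds whatever the other agents do, as long as agent $0$ plays the name $1$.

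For each pair $C\in\{12,13,23\}$, encode a tile $\tau_C$ by atoms, and assert $\mathrm{Dep}_0(C,p)$ for each of them. Add
$$\mathrm{Wit}_{13}(\tau_{23}=\tau_{12})\wedge\mathrm{Wit}_{31}(H(\tau_{23},\tau_{12}))\wedge\mathrm{Wit}_{23}(\tau_{13}=\tau_{12})\wedge\mathrm{Wit}_{32}(V(\tau_{13},\tau_{12})).$$

In a model, each $\tau_C$ is a function of the moves of $C$ when agent $0$ plays $1$. Composing the first two witnesses gives a map $\alpha:X_1\to X_1$, and composing the last two gives $\beta:X_2\to X_2$. For all $x_1,x_2$ they satisfy
$$H(\tau_{12}(x_1,x_2),\tau_{12}(\alpha x_1,x_2))\quad\text{and}\quad V(\tau_{12}(x_1,x_2),\tau_{12}(x_1,\beta x_2)).$$
The move sets are finite, so $\alpha$ and $\beta$ have periodic points $a$ and $b$. Then $(i,j)\mapsto\tau_{12}(\alpha^ia,\beta^jb)$ extends to a doubly periodic tiling.

Conversely, let $t:(\mathbb Z/N)^2\to T$ be a tiling. Give agents $1,2,3$ the moves $\mathbb Z/N$, and put $\tau_{12}=t(x_1,x_2)$, $\tau_{23}=t(x_3,x_2)$ and $\tau_{13}=t(x_1,x_3)$. Let the four atoms $r$ mean $x_3=x_1$, $x_1=x_3+1$, $x_3=x_2$ and $x_2=x_3+1$, in this order. This is a model, which proves the first claim.

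For the second claim we need a bounded number of conjuncts with pattern other than ∀. For each pair $C$, add an agent $j_C$ with names $T$, and an atom $a_C$. Replace the dependence conjuncts for $\tau_C$ by
$$[\forall C,\ \textstyle\bigvee(j_C{:}T),\ \forall\mathrm{rest}]\,a_C\ \wedge\ \displaystyle\bigwedge_{m\in T}[j_C{:}m,\forall\mathrm{rest}](\tau_C=m).$$
Replace each $\mathrm{Wit}_{ij}(\phi)$ by $\mathrm{Wit}_{ij}(a_{12}\wedge a_{13}\wedge a_{23}\to\phi)$.

In a model, Eloise's choices for the $j_C$ are functions of the moves of $C$. When the $j_C$ play these choices, all $a_C$ hold. So these functions can take the place of the $\tau_C$ in the argument above. Conversely, given a tiling, let $\tau_C$ be the tile that $j_C$ plays, and let $a_C$ say that it is the tile assigned to $\tau_C$ before.

There are now seven agents and at most fifteen conjuncts with pattern other than ∀. Deleting all but one suitable committed letter from $w$ leaves a word as in Lemma 6.2(2). That lemma completes the proof. ∎

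**Lemma 6.6.** *If $\Pi$ is the set of all exposed patterns not containing ∀∨, then $\mathrm{AMC}(\Pi)$ is $\Sigma_2^{\mathrm{EXP}}$-hard.*

*Proof.* By [9, Theorem 3.11], it is $\Sigma_2^{\mathrm{EXP}}$-complete to decide whether a sentence
$$\Psi=\forall F_1\dots F_k\ \exists G_1\dots G_m\ \forall x\in\{0,1\}^n.\ \theta\bigl(x,(F_i(x|_{D_i}))_i,(G_i(x|_{E_i}))_i\bigr)$$
over Boolean functions is false. We may assume that each $E_i$ is non-empty: add a new variable to all $E_i$, and require $\theta$ only when it is $1$. The idea is that Abelard's first move encodes the $G_i$, and his later moves look up their values.

Take bit agents $1,\dots,n$ and $b_1,\dots,b_k$, and a further agent $z$. For each $F_i$, include the conjunct
$$\bigl[\,(\textstyle\bigwedge(j{:}\{0,1\}))_{j\in D_i},\ \bigvee(b_i{:}\{0,1\}),\ \forall\mathrm{rest}\,\bigr]\,a_i .$$

For each $G=G_i$, with $E_i=\{e_1<\dots<e_r\}$, take separate agents $y_{d,0},y_{d,1}$ at each *level* $d=1,\dots,r$. Those at level $r$ are bit agents. For $d<r$ and $\beta\in\{0,1\}$, include
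$$[\forall\{y_{d+1,0},y_{d+1,1}\},\ \exists y_{d,\beta},\ \forall\mathrm{rest}]\,c_{d,\beta}.\tag{1}$$
Writing $\beta_d$ for the value of $\ell_{e_d}$, let $\mathit{path}_i$ say that $c_{d,\beta_d}$ holds for all $d<r$. Let $\mathit{val}_i$ be the value of the atom $\ell$ of agent $y_{r,\beta_r}$. Both are short propositional formulae.

Let $Y$ be the set of all agents at level 1. The last conjunct is
$$\bigl[\forall Y,\ (\textstyle\bigvee(j{:}\{0,1\}))_{j\le n},\ \forall\mathrm{rest},\ \exists z\bigr]\Bigl(\bigwedge_ia_i\wedge\bigwedge_i\mathit{path}_i\to\neg\theta\bigl((\ell_j)_j,(\ell_{b_i})_i,(\mathit{val}_i)_i\bigr)\Bigr).\tag{2}$$
Its dual has pattern $\exists{\wedge}^n\exists\forall$. So all schedules used belong to $\mathrm{AMC}(\Pi)$.

Suppose that $\Psi$ is false, and fix functions $F_i$ witnessing this. Let bit agents play bits, and let $y_{d,\beta}$ play functions $\{0,1\}^{r-d}\to\{0,1\}$. Let $c_{d,\beta}$ say that fixing the first argument of this function to $0$ and to $1$ gives the two moves at level $d+1$. Let $a_i$ say that $b_i$ plays $F_i(x|_{D_i})$. All conjuncts before (2) then hold. In (2), Abelard's move for $Y$ defines functions $G_i$, and Eloise chooses an $x$ that falsifies $\theta$ for them. Since $\mathit{path}_i$ implies $\mathit{val}_i=G_i(x|_{E_i})$, she wins.

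Suppose that $\Psi$ is true, and take any model of the conjuncts before (2). Eloise's choices for the $b_i$ define functions $F_i$, for which $\Psi$ provides functions $G_i$. For each $G=G_i$ and each word $\gamma\in\{0,1\}^d$ with $1\le d\le r$, define a move $m_\gamma$ of the agent $y_{d,\gamma_d}$. If $d=r$, it is the name $G(\gamma)$. Otherwise it is Eloise's answer to $(m_{\gamma0},m_{\gamma1})$ in (1).

In (2), Abelard opens with $(m_0,m_1)$ for each $G_i$. Once $x$ is chosen, he plays $(m_{\gamma0},m_{\gamma1})$ at each level $d\ge2$, where $\gamma$ is the prefix of $x|_{E_i}$ of length $d-1$. He plays $F_i(x|_{D_i})$ for $b_i$. Whatever $z$ does, all $a_i$ and $\mathit{path}_i$ hold, and $\mathit{val}_i=G_i(x|_{E_i})$. So $\theta$ holds, and (2) fails. ∎

## 7 Satisfiability

All our logics contain the μ-calculus over serial transition systems, via $[\forall\Sigma]$ and $[\exists\Sigma]$. They are therefore ExpTime-hard. The exposed schedules of $\mathrm{AMC}(\Pi)$ contain ∀∨ or ∀∨∀ only if some member of $\Pi$ does. Each upper bound below is transferred from one-step satisfiability by Lemma 3.1.

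**Theorem 7.1.** *Let $\Pi$ be a finite set of exposed patterns. With the agents part of the input, satisfiability in $\mathrm{AMC}(\Pi)$ is*

1. *ExpTime-complete if no member of $\Pi$ contains ∀∨;*
2. *NExpTime-complete if some member contains ∀∨ but none contains ∀∨∀;*
3. *undecidable if some member contains ∀∨∀.*

*In case 3, undecidability holds already for a fixed set of agents depending on $\Pi$, and for fixpoint-free formulae of modal depth one.*

*Proof.* Case 1 is Lemma 5.4(3). Case 2 follows from Lemmas 5.4(2) and 6.3. Case 3 is Lemma 6.5. ∎

Let $\Pi_{\max}$ be the set of all exposed patterns that do not contain ∀∨∀. By Theorem 7.1, adding any further exposed pattern to it gives an undecidable logic.

**Theorem 7.2.** *Satisfiability in $\mathrm{AMC}(\Pi_{\max})$ is $\Sigma_2^{\mathrm{EXP}}$-complete if the agents are part of the input. It is ExpTime-complete for every fixed set of agents.*

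*Proof.* Combine Lemma 5.4(1) and (4) with Lemma 6.6. ∎

**Theorem 7.3.** *Fix $\Sigma$ and admit all schedules. Then satisfiability is ExpTime-complete if $|\Sigma|\le2$, NExpTime-complete if $|\Sigma|=3$, and undecidable if $|\Sigma|\ge4$.*

*Proof.* With at most two agents, no schedule has three blocks, so Lemma 5.4(4) applies. For three agents, use Lemmas 5.5 and 6.4. For four or more, use Lemma 6.5. ∎

## 8 Conclusions

We have determined which orders of play are compatible with strategy disjunction. Two subwords of the exposed pattern settle the complexity for every finite set of patterns. The AMCDES is inexpensive because its only disjunction after a universal move is followed by a final unrestricted existential move. By Step 3 of Theorem 5.3, such a move keeps different obligations apart, however many alternations precede it. Without it, strategy disjunction can express functional dependence.

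We have not determined the least number of agents at which each individual pattern containing ∀∨∀ becomes undecidable. Nor have we classified the complexity of all infinite subsets of $\Pi_{\max}$. It would also be useful to turn attacks into tableau rules, and so obtain axiomatizations of the decidable logics.
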